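# Quantum and Classical Phases of Probability Distributions Coincide in Two Dimensions and Separate in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local quantum circuits can transport classical probability distributions in ways that local classical circuits cannot. The one-dimensional example of Hu and Gao rests on system-spanning parity constraints, and they asked whether the advantage persists at finite Markov length. We show that the answer depends on the spatial dimension, and we determine it in every dimension. In two dimensions or fewer, every local quantum transport to a distribution of finite Markov length can be replaced by a classical transport of polylogarithmic range. If the quantum transport between two such distributions is locally reversible, the classical one can be made locally reversible too, so quantum and classical phases coincide. The reason is monogamy of entanglement: a randomly chosen path through the plane transmits only classical information. In three dimensions, we construct two exactly Markov distributions with zero correlation length that are connected by a constant-depth unitary, while classical transport needs a range linear in the system's side length.

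## I. Introduction

Phases of matter can be defined by asking which states are connected by local circuits [1,2]. For mixed states and classical distributions, one also requires *local reversibility*: each gate can be undone by another local gate [3–6]. The role of the energy gap is then played by the *Markov length*, the scale on which conditional mutual information decays. Finite Markov length is a weak condition. It holds for every finite-range classical Gibbs distribution, including symmetry-broken, critical and topologically ordered ones.

Hu and Gao [7] recently found two distributions on a chain that are connected by a constant-depth unitary, but by no classical circuit of sublinear range. Their distributions have diverging Markov length. They asked whether a separation exists at finite Markov length, noting that it would have to occur in a nontrivial phase. The underlying issue is whether the classification of classical phases changes when quantum operations are allowed.

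In this work we answer this question with three results.

1. In two dimensions, quantum circuits have at most a polylogarithmic advantage in range whenever the target has finite Markov length (Theorem 1). The source is arbitrary, and the circuit need not be reversible. For a constant-depth circuit and a Gibbs target on $n$ sites, classical range $O(\log n)$ suffices.
2. In two dimensions, two distributions of finite Markov length lie in the same quantum phase if and only if they lie in the same classical phase (Theorem 2 and Corollary 1).
3. Both statements fail in three dimensions, even for exactly Markov distributions with zero correlation length (Theorem 3).

The mechanism in two dimensions is as follows. The Markov property reduces the problem to sampling the output on a grid of thick paths. Measuring along a path can teleport entanglement, as in the nonlocal games of Refs. [7,8]. In the plane, however, a path can turn left or right at every step. By monogamy, each random turn halves the expected entanglement between its ends. After enough turns, the ends share only a classical hidden variable.

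The closest earlier dequantization is that of Refs. [6,7]. It covers the trivial phase, and its generating circuit need not be locally reversible. Patching algorithms [9–11] require a Markov property for marginals, which already fails for the classical loop ensemble. The simulation of Ref. [12] assumes short-range measurement-induced entanglement. We need none of these assumptions. Our last step, filling the holes of a partial sample, is the one used in Refs. [9,10,13].

## II. Definition of local transport and Markov length

Let $\Lambda=\mathbb Z_L^D$ have $n=L^D$ sites and the $\ell_\infty$ distance. For a region $A$, let $A^{+t}$ be the set of sites within distance $t$ of $A$. We identify a distribution with its diagonal density matrix and write $d_{\rm TV}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Logarithms are in base two.

A *circuit* is a sequence of layers of channel gates, with disjoint supports in each layer. It is *classical* if its gates are stochastic maps. Its *range* is the sum, over layers, of the largest gate diameter. The range bounds the radii of both lightcones. Quantum circuits have at most $m$ qubits per site at all times. As in Ref. [7], computation inside a gate is unrestricted.

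A circuit is *$\epsilon$-reversible on $\rho$* if every gate $\mathcal E$ has a reversal gate $\tilde{\mathcal E}$ on the same support such that
$$
\sum_t\ \sum_{\mathcal E\text{ in layer }t} d_{\rm TV}\big(\tilde{\mathcal E}\mathcal E(\rho_{t-1}),\rho_{t-1}\big)\le\epsilon .
$$
Here $\rho_t$ is the state after $t$ layers [4,6]. The reversal gates of a classical circuit must be classical.

A distribution $P$ is *$(w,\epsilon)$-Markov* if, for every region $A$, resampling $x_A$ from $P(x_A\,|\,x_{A^{+w}\setminus A})$ changes $P$ by at most $\epsilon$ in total variation. Our proofs on the torus use this only for simply connected $A$. Finite Markov length $\xi$ means
$$
I(A:\Lambda\setminus A^{+w}\,|\,A^{+w}\setminus A)\le{\rm poly}(n)\,e^{-w/\xi}.
$$
By Pinsker's inequality, this gives $\epsilon={\rm poly}(n)e^{-w/2\xi}$.

Two families of distributions are in the same *quantum (classical) phase* if an $\epsilon$-reversible quantum (classical) circuit maps one to within $\epsilon$ of the other. We require $\epsilon=n^{-\omega(1)}$, with polylogarithmic range and polylogarithmically many (qu)bits per site.

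Finally, a set of gates is *closed* if, with each gate, it contains all earlier gates that overlap it. A closed set can be run before all remaining gates. Let ${\rm Past}(A)$ be the smallest closed set containing every gate that touches $A$. Define ${\rm Fut}(A)$ in the same way with time reversed. In a circuit of range $r$, both sets are supported in $A^{+r}$. We take $r,w\ge1$ to be integers.

The results we import from quantum information theory are stated as (F1)–(F5) in Appendix S1.

## III. Classical transport in 2D

Let $D=2$, and let $\mathcal N$ be a quantum circuit of range $r$. In this section its input is a basis state $x$, and its output is measured in the computational basis to give $y$.

### A. Random ladders

Put $b=w+2r$, and let $\ell\ge1$ be an integer to be chosen. Divide the torus into a grid of blocks with side lengths in $[b,2b]$, so that the number of blocks in each direction is a multiple of $2\ell+6$. We may assume that several such periods fit, since otherwise one global gate proves Theorem 1. Blocks that do not touch, even at a corner, are more than $b$ apart.

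In block coordinates, place a *hub* on $[-2,2]^2$. Attach to it a *ladder* made of

- *posts* $T_i=\{3+2i\}\times\{-1,0,1\}$, for $0\le i\le\ell$;
- two candidate *bridges* $(2+2i,\pm1)$ in each gap $1\le i\le\ell$.

Attach a vertical ladder in the same way, and repeat the pattern with period $2\ell+6$. In each gap, choose one bridge uniformly and independently. The hubs, posts and chosen bridges form the *skeleton* (Fig. 1). Its complement consists of *faces* of diameter $O(b\ell)$. Blocks in different faces do not touch.

```
H H H H H . . . . . . . H H H H H
H H H H H T b T . T b T H H H H H
H H H H H T . T . T . T H H H H H
H H H H H T . T b T . T H H H H H
H H H H H . . . . . . . H H H H H
```
*Fig. 1. Two hubs (H) joined by a ladder with $\ell=3$, showing its posts (T) and chosen bridges (b).*

For fixed $x$, the outputs on the skeleton form a quantum network. First run ${\rm Past}(T)$ for each post $T$ and measure $T$. The regions $T^{+r}$ are disjoint, so the outcomes are independent. They leave a product of states on the regions $T^{+r}\setminus T$. Every site outside the $T^{+r}$ is still in its input basis state.

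Next let $K$ be a hub or a candidate bridge. The remaining gates of ${\rm Past}(K)$ touch no post and lie in $K^{+r}$. The regions $K^{+r}$ are also disjoint. Hence $y_K$ is the outcome of a measurement, determined by $x$ near $K$, on the *ports*
$$
(K^{+r}\cap T^{+r})\setminus T,
$$
where $T$ runs over the posts touching $K$. A port has at most $18rb$ sites, so its dimension is at most $\kappa=2^{18mrb}$.

The *transcript* $\tau_e$ of a ladder $e$ consists of its bridge choices and the outcomes on its posts and chosen bridges. Let $\rho_e(\tau_e)$ be the conditional state of its two hub ports $A$ and $A'$. Given $x$, the transcripts of different ladders are independent, and the joint conditional state of all hub ports is $\bigotimes_e\rho_e(\tau_e)$.

**Lemma 1 (Random ladders break entanglement).** *For every $x$, the expected trace distance from $\rho_e(\tau_e)$ to the set of separable states is $O\big(\kappa\sqrt{2^{-\ell}\log\kappa}\big)$.*

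*Proof.* Condition on the post outcomes, and process the gaps in order starting from $A$. For $i<\ell$, let $V_i=V_i^+V_i^-$ be the two ports of $T_i$ that face gap $i+1$. Put $V_\ell=A'$. Let $e_i$ be the expected squashed entanglement $E_{\rm sq}(A:V_i)$, given the choices and outcomes in the first $i$ gaps. Then $e_0\le\log\kappa$.

Suppose bridge $j\in\{+,-\}$ is chosen in gap $i+1$. We discard the other half of $V_i$, bring in the independent state of $T_{i+1}$, and measure the bridge. This produces $V_{i+1}$ from $V_i^j$ by an operation that does not touch $A$. Monotonicity and monogamy (F1) give
$$
e_{i+1}\le\tfrac12\,\mathbb E\big[E_{\rm sq}(A:V_i^+)+E_{\rm sq}(A:V_i^-)\big]\le\tfrac12e_i .
$$
Thus $e_\ell\le2^{-\ell}\log\kappa$. The faithfulness bound in (F1) and Jensen's inequality finish the proof. ∎

### B. Arbitrary sources and Markov targets

**Theorem 1 (Classical transport in 2D).** *Let $P$ be a $(w,\epsilon)$-Markov distribution on $\mathbb Z_L^2$, let $\mathcal N$ be a quantum circuit of range $r$, and let $0<\delta<1/2$. There is a constant-depth classical circuit $\mathcal C$, with $O(m)$ bits per site and range*
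$$
O\big((r+w)\,[\,mr(r+w)+\log(n/\delta)\,]\big),
$$
*such that every distribution $Q$ satisfies*
$$
d_{\rm TV}(\mathcal C(Q),P)\le d_{\rm TV}(\mathcal N(Q),P)+n\epsilon+\delta .
$$

*Proof.* Choose $\ell=O(mrb+\log(n/\delta))$ so that the bound in Lemma 1 is at most $\delta/n$. The classical circuit has three steps.

1. Each ladder samples $\tau_e$ from its exact law given the nearby input. It takes a closest separable state $\sum_\lambda p_\lambda\,\alpha_\lambda\otimes\alpha'_\lambda$ to $\rho_e(\tau_e)$, and samples $\lambda$.
2. Each hub samples the outcome of its measurement on the product of the four port states selected in step 1.
3. Each face $F$ samples $y_F$ from $P(y_F\,|\,y_{F^{+w}\setminus F})$. The conditioning sites lie in the skeleton.

All other variables are then discarded. Each operation has diameter $O(b\ell)$ and overlaps $O(1)$ others, so each step takes $O(1)$ layers. By (F5), $\lambda$ has $O(\log\kappa)$ bits, which can be spread over the ladder.

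There are at most $n$ ladders. Replacing their states by separable ones therefore changes the joint law of the bridge choices and skeleton outputs by at most $\delta$, for every $x$.

Now use the exact skeleton outputs and fix the bridge choices, which are independent of $x$. For $x\sim Q$, the skeleton sample is within $d_{\rm TV}(\mathcal N(Q),P)$ of the corresponding marginal of $P$. Applying step 3 to that marginal is the same as resampling the faces of $P$ one at a time. This costs at most $\epsilon$ per face. The triangle inequality gives the claim. ∎

For constant $m,r$ and polynomially small error, the range is $O(\log n)$ for Gibbs targets and $O(\log^2n)$ at finite Markov length.

The proof also covers search problems. Suppose a valid output is defined by constraints on $(x,y)$ of diameter at most $w$. In step 3, let each face choose any completion that satisfies its constraints. On every input, the classical success probability is then at least the quantum one minus $\delta$. Thus the polynomial range lower bounds known for planar shallow circuits [8] cannot hold for a locally checkable task.

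## IV. From quantum phases to classical phases

The circuit of Theorem 1 need not be locally reversible. To preserve reversibility, we run the quantum circuit only on the white squares of a checkerboard. We then replace the quantum walls between the squares by classical data.

Throughout this section, $Q$ and $P$ are $(w,\epsilon)$-Markov distributions on $\mathbb Z_L^2$, with $0<\epsilon<1/2$. The circuit $\mathcal N$ has range $r$ and is $\epsilon$-reversible on $Q$. Its unmeasured output satisfies $d_{\rm TV}(\mathcal N(Q),P)\le\epsilon$.

Call a quantity *small* if it is at most $C(mn)^C\epsilon^{1/C}$ for an absolute constant $C$, and call two states *close* if their distance is small. Smallness is preserved by square roots, by sums of ${\rm poly}(mn)$ terms, and by the continuity bound (F3). Set
$$
s=w+2r,\qquad k=\lceil\log(1/\epsilon)\rceil,\qquad \ell=4ms^2+k,\qquad R=10s+2k(2\ell+1)s .
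$$
We assume $L\ge4R$, since otherwise one global gate suffices. In particular, $k,\ell\le n$.

### A. Checkerboard states

Draw lines between the sites to form a checkerboard with side lengths in $[R,2R]$. For each corner $c$, let $K_c$ and $N_c$ be the boxes of sites within distance $3s$ and $4s$ of $c$. Write $K=\bigcup_cK_c$.

The *wall* consists of the boxes $N_c$ and all sites within distance $s$ of a line. Its complement $Z$ is the *bulk*. The *hole* of a square $F$ is $H_F=F^{+s}\setminus K$. Holes of the same color are more than $2s$ apart.

For a closed set $S$, let $\rho_S$ be the state obtained by applying $S$ to $Q$. With $W$ the union of the white squares, define the closed sets
$$
S_Q={\rm Past}(W)\setminus{\rm Fut}(K),\qquad S_P={\rm Past}(W\cup K)\supseteq S_Q .
$$
Since all lightcones have radius at most $r\le s$, they have three properties.

- (a) Every gate of $S_Q$ lies in one white hole. Every gate outside $S_P$ lies in one black hole.
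- (b) Every gate of $S_P\setminus S_Q$ lies in one box $N_c$.
- (c) No gate of $S_Q$ touches the black bulk. No gate outside $S_Q$ touches the white bulk.

Let $\sigma$ and $\sigma'$ be $\rho_{S_Q}$ and $\rho_{S_P}$ dephased on $Z$. By (b), $\sigma'$ is obtained from $\sigma$ by separate channels inside the boxes $N_c$.

The state $\sigma$ is close to $\rho_{S_Q}$. Indeed, by (c), $\rho_{S_Q}$ is diagonal on the black bulk. By Lemma S1, it is close to the state obtained from $P$ by undoing the gates outside $S_Q$. That state is diagonal on the white bulk.

Lemma S2 shows that $\rho_{S_Q}$ inherits the Markov property. Together with continuity and strong subadditivity, this gives
$$
I(A:C|B)_\sigma\ \text{is small for disjoint }A,B,C\text{ with }B\supseteq A^{+s}\setminus A. \tag{1}
$$

### B. Measuring the wall

Four *arms* of width $2s$ leave each box $N_c$. Starting from the box, mark $k$ consecutive *segments* of length $(2\ell+1)s$ on each arm. Segments of different corners are disjoint. For a segment $J$, let its *core* $B_J$ be its central part of length $s$. Let $Z_J$ be the bulk sites within distance $s$ of $J$.

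Our first step uses recovery maps to make copies, an idea of Li and Winter [14]. It also uses the fact that widely broadcast information is classical [15,16]. Copying along a binary tree keeps the error logarithmic in the number of copies.

**Lemma 2 (Classical record of a segment).** *There is a measurement of $J$, controlled by $Z_J$, with outcome $h_J$, and a preparation of $B_J$ from $(h_J,Z_J)$, whose composition maps $\sigma$ close to ${\rm Tr}_{J\setminus B_J}\sigma$.*

*Proof.* Define $J=J^{(0)}\supset\dots\supset J^{(\ell)}=B_J$ by removing length $s$ from both ends at each step. Let $\sigma^{(j)}$ be $\sigma$ with $J\setminus J^{(j)}$ traced out. By Eq. (1),
$$
I\big(J^{(j)}:\Lambda\setminus(J\cup Z_J)\ \big|\ J^{(j-1)}\setminus J^{(j)},\,Z_J\big)
$$
is small. Apply (F2) separately for each value of the classical variable $Z_J$. This gives a controlled channel that rebuilds $J^{(j)}$ from $J^{(j-1)}\setminus J^{(j)}$ with small average error.

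Define a channel from $J^{(j-1)}$ to two copies of $J^{(j)}$. One output is the original $J^{(j)}$, and the other is the rebuilt one. Keeping either output maps $\sigma^{(j-1)}$ close to $\sigma^{(j)}$.

Compose these channels in a binary tree. The result has $2^\ell$ outputs of dimension at most $2^{2ms^2}$. The marginal channel to one leaf is a composition of only $\ell$ steps, so it maps $\sigma$ close to $\sigma^{(\ell)}$. For each value of $Z_J$, (F4) approximates the average of these marginals by a measure-and-prepare channel, with error at most $2\cdot2^{4ms^2-\ell}\le2\epsilon$. ∎

Operations on different segments commute, because they only read the classical bulk. Their errors therefore add.

We want the records to screen each box from the rest of the system. Keeping all records may not achieve this, since conditioning can create correlations. We show that a suitable subset works.

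Fix a corner $c$, and let $Z_c$ be the bulk sites within distance $R/2$ of it. Let $J_i$ be the union of the $i$th segments on its four arms. Let $B_i$ be the union of their cores, and $h_i$ the four records. For $\Theta\subseteq\{1,\dots,k\}$, write $h_\Theta=(h_i)_{i\in\Theta}$. Let $O_i$ be the complement of $Z_c\cup N_c\cup J_1\cup\dots\cup J_i$.

**Lemma 3 (Screening).** *There is a set $\Theta$ such that $I(N_c:O_k\,|\,Z_c,h_\Theta)$ is small when the segments indexed by $\Theta$ are measured in $\sigma$.*

*Proof.* For $\Theta\subseteq\{1,\dots,i\}$, put $f_i(\Theta)=I(N_c:O_i|Z_ch_\Theta)$. Then $f_0(\emptyset)\le2mn$.

Fix $\Theta\subseteq\{1,\dots,i-1\}$. Apply Eq. (1) to the cross formed by $N_c$ and its arms up to the cores $B_i$. It shows that $I(N_cJ_1\cdots J_{i-1}:O_i|B_iZ_c)$ is small. By data processing and the chain rule, so is $I(N_c:O_i|B_iZ_ch_\Theta)$. Hence
$$
f_i(\Theta)\le I(N_c:B_i|Z_ch_\Theta)+\text{small}\le I(N_c:h_i|Z_ch_\Theta)+\text{small}.
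$$
The second inequality holds because Lemma 2 prepares $B_i$ from $(h_i,Z_c)$. Now add $f_i(\Theta\cup\{i\})=I(N_c:O_i|Z_ch_\Theta h_i)$. The chain rule gives
$$
f_i(\Theta)+f_i(\Theta\cup\{i\})\le I(N_c:h_iO_i|Z_ch_\Theta)+\text{small}\le f_{i-1}(\Theta)+\text{small},
$$
where we used $O_{i-1}=J_i\cup O_i$ and data processing.

One of the two choices therefore halves $f$, up to a small term. After $k$ steps, $f_k(\Theta)\le2mn\,2^{-k}+\text{small}$. ∎

### C. A reversible classical circuit

**Theorem 2 (Reversible classical transport in 2D).** *Under the assumptions of this section, there is a constant-depth classical circuit $\mathcal C$, with $O(m)$ bits per site and range*
$$
O\big((r+w)\,[\,m(r+w)^2+\log(1/\epsilon)\,]\log(1/\epsilon)\big),
$$
*that is $\epsilon'$-reversible on $Q$ and satisfies $d_{\rm TV}(\mathcal C(Q),P)\le\epsilon'$. Here $\epsilon'=C(mn)^C\epsilon^{1/C}$ for an absolute constant $C$.*

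*Proof.* At each corner $c$, measure the segments selected by Lemma 3, and call the records $h_c$. By (F5), they fit in their segments with $O(m)$ bits per site. Let $\pi$ be the joint law of the bulk and all records. By (b), $\sigma$ and $\sigma'$ give the same $\pi$.

Let $X_c$ be the part of $N_c$ outside the white holes. The complement of the white holes consists of the black bulk and the sets $X_c$. Let $\pi_Q$ be the joint law, under $\sigma$, of the bulk, the records and the values on all $X_c$. We transport $Q$ to $\pi$ in three moves.

1. *Erase each white hole.* This is reversed by resampling $H_F$ from its width-$w$ surroundings, which meet no other white hole.

2. *For each white square $F$, append its bulk values and the records along its sides.* Sample them from the law of the following experiment: resample $H_F$, run the gates of $S_Q$ inside it, and measure the bulk of $F$ and the selected segments. By (a), this law depends only on the values on $H_F^{+s}\setminus H_F$. It is therefore a classical gate, and it is reversed by erasing what was appended. Since $Q$ is Markov, the result of moves 1 and 2 is close to $\pi_Q$.

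3. *Erase each $X_c$.* By Lemma 3 and data processing, $X_c$ has small mutual information with all other variables of $\pi_Q$, given $(Z_c,h_c)$. By Pinsker's inequality, resampling $X_c$ from $(Z_c,h_c)$ reverses the erasure with small error.

In each move, the sampling gates read only variables that the move leaves unchanged. Thus each gate remains reversible whichever other gates of that move have been applied. The supports have diameter $O(R)$ and bounded overlap, so each move takes $O(1)$ layers.

Exchanging the colors gives three moves from $P$ to a distribution close to $\pi$. In move 2, we now run the reversals of the gates outside $S_P$. By (a) and Lemma S1, they act inside the black holes and produce a state close to $\rho_{S_P}$. In move 3, Lemma 3 applies to $\sigma'$ with the same sets $\Theta$, by (b) and data processing.

Run the first three moves, and then the reversals of the second three in the opposite order. Every state in the second half is close to the corresponding state on the path from $P$. Hence each of its gates is reversed, with small error, by the corresponding forward gate. There are $O(n)$ gates, so all total errors are small. ∎

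**Corollary 1 (Phases in 2D).** *Two families of distributions on $\mathbb Z_L^2$ with finite Markov length are in the same quantum phase if and only if they are in the same classical phase.*

*Proof.* Classical circuits are quantum circuits. Conversely, apply Theorem 2 with $w=\lceil\log^2n\rceil$. Take $\epsilon$ to be the largest of $2^{-w}$, the Markov errors and the circuit errors. Then $\epsilon'=n^{-\omega(1)}$, and the range is polylogarithmic. ∎

Theorem 1 gives the same conclusion for phases defined by two-way channel connectivity [2]. Chains and open boundaries are covered by padding with trivial sites.

## V. Transport advantage in 3D

We now carry the parity-check construction of Ref. [7] to three dimensions, with every check made local. The question bits are replaced by a gauge field. All linear algebra is over $\mathbb F_2$.

### A. Definition of the transported distributions

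Let $G_0\cong\mathbb Z_2^2$ be the additive group generated by
$$
g_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad g_1=\begin{pmatrix}1&0\\0&1\end{pmatrix}.
$$
Write $t(g)$ for the common diagonal entry of $g\in G_0$, so that $t(g_q)=q$. The group acts on $E=\mathbb F_2^2\oplus\mathbb F_2^2$ by
$$
g\cdot(e_+,e_-)=(e_+,\,e_-+ge_+).
$$
Let $\chi_0(e)$ be the sum of the two entries of $e_+$. The vectors $e_0=((0,1),0)$ and $e_1=((1,0),0)$ satisfy
$$
g_0\cdot e_0+g_1\cdot e_1=e_0+e_1,\qquad \chi_0(e_0)=\chi_0(e_1)=1. \tag{2}
$$
Let $G=G_0^3$ act factorwise on $V=E^{\otimes3}\cong\mathbb F_2^{64}$. The functional $\chi=\chi_0^{\otimes3}$ is $G$-invariant.

Triangulate $\mathbb Z_L^3$ by taking as simplices the coordinatewise increasing chains of vertices in each unit cube. We label the vertices of a simplex $0,1,\dots$ in this order. Each edge $uv$ carries a *question* $a_{uv}=(a^1_{uv},a^2_{uv},a^3_{uv})\in G$ and *data* $y_{uv}\in V^*\cong\mathbb F_2^{64}$. Both are stored at its first vertex $u$.

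We call $a$ *flat* if it sums to zero around every triangle. Its *holonomy* ${\rm hol}_i(a)$ is its sum along the $i$th coordinate axis. For flat $a$, all parallel lines give the same sum. For $\alpha:\Lambda\to V$, define
$$
(d_a\alpha)_{uv}=a_{uv}\cdot\alpha_u+\alpha_v,\qquad
\lambda_a(\alpha)=\sum_{\text{tetrahedra }0123}t(a^1_{01})\,t(a^2_{12})\,t(a^3_{23})\,\chi(\alpha_3).
$$
Let $Q$ and $P$ be uniform on the pairs $(a,y)$ with $a$ flat and, for all $\alpha$,
$$
Q:\ \ \langle y,d_a\alpha\rangle=0,\qquad\qquad P:\ \ \langle y,d_a\alpha\rangle=\lambda_a(\alpha). \tag{3}
$$
By linearity, it suffices to impose Eq. (3) for $\alpha$ supported at one vertex. All constraints then have diameter one, so both distributions are $(1,0)$-Markov.

We will use a local description of $Q$. Extend $d_a$ to edge variables by $(d_a\zeta)_{012}=a_{12}\cdot\zeta_{01}+\zeta_{12}+\zeta_{02}$, and let $\partial_a$ be its transpose. Given $a$, the data $y$ is a uniformly random 1-cycle with local coefficients.

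Fix a point $o$. The three coordinate circles through $o$ form the 1-skeleton of a cell structure on the torus. Hence every homology class has a representative supported on them. Such a representative is determined by one value on each circle, so there are at most $|V|^3$ classes. A sample of $Q$ can therefore be written as
$$
a_{uv}=a^{\mathbf k}_{uv}+\gamma_u+\gamma_v,\qquad y=y^0+\partial_ac. \tag{4}
$$
Here $\mathbf k=(k_1,k_2,k_3)\in G^3$ lists the holonomies. The field $a^{\mathbf k}$ adds $k_i$ to each edge whose $i$th coordinate passes from $o_i$ to $o_i+1$. The cycle $y^0$ lies on the three circles. The variables $\gamma_v\in G$ and $c_{012}\in V^*$ are independent and uniform, and independent of $\mathbf k$.

Given two boxes of side at most $L/4$, choose $o$ so that its coordinate planes stay far from both. By Eq. (4), the boxes are independent under $Q$ once their distance exceeds an absolute constant. The same holds under $P$, by the constant-range unitary constructed next. In this sense both distributions have zero correlation length.

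### B. Quantum transport

Lemma S3 constructs a Boolean function $f_a(\zeta)$ of edge variables $\zeta_{uv}\in V$. It is a sum of one term per tetrahedron, and for flat $a$ it satisfies
$$
f_a(\zeta+d_a\alpha)=f_a(\zeta)+\lambda_a(\alpha). \tag{5}
$$
Let $C_a=\mathsf H\,(-1)^{f_a}\,\mathsf H$, where $\mathsf H$ is the Hadamard gate on all data qubits. Then $U=\sum_a|a\rangle\langle a|\otimes C_a$ has constant depth and range.

The Hadamard layer turns the Pauli operator $Z^{d_a\alpha}$ into the shift $\zeta\mapsto\zeta+d_a\alpha$. Equation (5) therefore gives
$$
C_aZ^{d_a\alpha}C_a^\dagger=(-1)^{\lambda_a(\alpha)}Z^{d_a\alpha}.
$$
Averaging over $\alpha$ shows that $C_a$ conjugates the projector onto the first set of solutions in Eq. (3) to the projector onto the second. Thus $UQU^\dagger=P$. In particular, $P$ is well defined, and $Q$ and $P$ have the same question marginal.

### C. All-versus-nothing obstruction

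For $q\in\{0,1\}$, let $g_q^{[i]}\in G$ equal $g_q$ in factor $i$ and zero in the other factors.

**Lemma 4 (Eight hard questions).** *There is no family $(a^q,y^q)$ in the support of $P$, indexed by $q\in\{0,1\}^3$, such that for each $i$:*

1. *${\rm hol}_i(a^q)=g^{[i]}_{q_i}$;*
2. *the variables on edges with an endpoint in the plane $\{v_i=0\}$ do not depend on $q_i$.*

*Proof.* Suppose such a family exists. Represent the vertices by $\{0,\dots,L-1\}^3$. Let $\gamma^q_v$ be the sum of $a^q$ along an increasing path from the origin to $v$. If $v_i=0$, the path stays in that plane, so $\gamma_v^q$ does not depend on $q_i$. Put
$$
\mathbf e_q=e_{q_1}\otimes e_{q_2}\otimes e_{q_3},\qquad \alpha^q_v=\gamma^q_v\cdot\mathbf e_q .
$$
We add the eight equations $\langle y^q,d_{a^q}\alpha^q\rangle=\lambda_{a^q}(\alpha^q)$.

For an edge $uv$, let $\mathcal I$ be the set of directions in which it wraps from $L-1$ to $0$. Flatness gives $a^q_{uv}=\gamma^q_u+\gamma^q_v+h$, where $h=\sum_{i\in\mathcal I}g^{[i]}_{q_i}$. Hence
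$$
(d_{a^q}\alpha^q)_{uv}=\gamma^q_v\cdot(h\cdot\mathbf e_q+\mathbf e_q).
$$
This vanishes if $\mathcal I$ is empty. Otherwise $v_i=0$ for $i\in\mathcal I$, so neither $\gamma^q_v$ nor $y^q_{uv}$ depends on $(q_i)_{i\in\mathcal I}$. By Eq. (2), the sum of $h\cdot\mathbf e_q+\mathbf e_q$ over these bits is zero. The left-hand sides thus add to $0$.

On the right, $\chi(\alpha^q_v)=1$ at every vertex. So $\lambda_{a^q}(\alpha^q)$ is the cup product of the three cocycles $t(a^{q,i})$, evaluated on the torus. The class of $t(a^{q,i})$ is $q_i$ times the $i$th standard generator of $H^1(\mathbb T^3;\mathbb F_2)$. The product of the three generators evaluates to $1$. The right-hand sides therefore add to $\sum_qq_1q_2q_3=1$, a contradiction. ∎

### D. Classical hardness

A classical circuit may change the questions as well as the data. The proof below allows for this.

**Theorem 3 (Separation in 3D).** *The distributions $Q$ and $P$ are translation invariant, are $(1,0)$-Markov, and have zero correlation length. They are exactly connected by a unitary circuit of constant depth and range. There is an absolute constant $\varepsilon_0>0$ such that, for large $L$, every classical circuit $\mathcal C$ of range at most $L/10$, with any number of bits per site, satisfies*
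$$
d_{\rm TV}(\mathcal C(Q),P)\ge\varepsilon_0 .
$$

*Proof.* Only the lower bound remains. For flat $a$, the number of allowed $y$ is proportional to the number of solutions of $d_a\alpha=0$. This lies between $1$ and $|V|$, since a solution is determined by its value at one vertex. So each holonomy triple has probability at least $|G|^{-3}|V|^{-1}$ under both $Q$ and $P$.

Put $p=|G|^{-3}|V|^{-4}$ and $\varepsilon_0=p^2/2$. Suppose $\varepsilon=d_{\rm TV}(\mathcal C(Q),P)<\varepsilon_0$, and let $\eta=\varepsilon/p<p/2$.

Use Eq. (4) with $o=(\lfloor L/2\rfloor,\lfloor L/2\rfloor,\lfloor L/2\rfloor)$. Let the seed $\omega$ consist of $\gamma$, $c$ and the private randomness of all gates. Let $\Phi(\mathbf k,\omega)$ be the output of $\mathcal C$ when $y^0=0$. Each output variable depends only on the seed within distance $L/10+O(1)$. Near the plane $\{v_i=0\}$, the output does not depend on $k_i$.

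For fixed $\mathbf k$, this input is $Q$ conditioned on having holonomies $\mathbf k$ and null-homologous $y$. That event has probability at least $p$. Hence
$$
\Pr_\omega[\Phi(\mathbf k,\omega)\notin{\rm supp}\,P]\le\eta. \tag{6}
$$

The $i$th axis lies in the other two coordinate planes through the origin. So the output holonomy ${\rm hol}_i$ depends only on $(k_i,\omega)$. For fixed $\mathbf k$, compare it with the sum along a parallel line at distance $\lfloor L/4\rfloor$. The two sums depend on disjoint parts of the seed, and by Eq. (6) they agree with probability at least $1-\eta$. There is therefore a value $\psi_i(k_i)\in G$ such that
$$
\Pr_\omega[{\rm hol}_i=\psi_i(k_i)]\ge1-\eta. \tag{7}
$$

The map $\psi_i:G\to G$ is onto. Indeed, the circles supporting $y^0$ are at distance about $L/2$ from the $i$th axis, so $y^0$ does not affect ${\rm hol}_i$. A value outside the image of $\psi_i$ would thus have probability at most $\eta$ under $\mathcal C(Q)$. It has probability at least $p>\eta+\varepsilon$ under $P$, which is impossible.

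Choose $k_i(q_i)$ with $\psi_i(k_i(q_i))=g^{[i]}_{q_i}$. Take a union bound over eight instances of Eq. (6) and six of Eq. (7). Since $14\eta<1$, some seed makes all eight outputs lie in the support of $P$ with the required holonomies. This contradicts Lemma 4. ∎

Placing the construction on a three-dimensional slice, with trivial sites elsewhere, gives the same separation for every $D>3$.

## VI. Discussion

At finite Markov length, the quantum and classical classifications of probability distributions agree exactly when $D\le2$. In the plane, filling holes leaves a network of paths, and monogamy makes random paths classical. In three dimensions it leaves a network of surfaces, and Theorem 3 shows that no such reduction is possible. The separation extends to whole classical phases. A local classical transport from any member of the phase of $Q$ to any member of the phase of $P$ would contradict Theorem 3 by composition.

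Our bounds concern range, and we do not claim that the classical gates are efficiently computable. We also do not know whether the logarithm in Theorem 1, or its dependence on $m$, is necessary. The three-dimensional example has a large local alphabet and a very small constant $\varepsilon_0$. A smaller example would be needed for an experimental test.

---

# Supplementary Materials

## S1. Tools from quantum information theory

All systems are finite dimensional. Besides the chain rule, strong subadditivity, data processing and Pinsker's inequality, we use the following results.

**(F1) Squashed entanglement.** Define $E_{\rm sq}(A:B)=\frac12\inf I(A:B|C)$, with the infimum over all extensions of $\rho_{AB}$.

- It is at most $\log\dim A$. It does not increase on average under an operation on one side, with or without a measurement outcome [17].
- It is monogamous: $E_{\rm sq}(A:B)+E_{\rm sq}(A:B')\le E_{\rm sq}(A:BB')$ [18].
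- It is faithful: if $\dim A,\dim B\le\kappa$, then $\rho_{AB}$ is within trace distance $O\big(\kappa\sqrt{E_{\rm sq}(A:B)}\big)$ of a separable state [19, Corollary 1 and Eqs. (10), (11)].

**(F2) Recovery** [20]. There is a channel $\mathcal R:B\to AB$ with $d_{\rm TV}(\mathcal R(\rho_{BC}),\rho_{ABC})\le\sqrt{I(A:C|B)}$.

**(F3) Continuity** [21]. If two states have trace distance $\delta$, their values of $I(A:C|B)$ differ by $O(\delta\log\dim A+\sqrt\delta)$.

**(F4) Broadcasting** [15, Theorem 5]. Suppose a channel has $M$ outputs of dimension $\kappa$. The average of its $M$ marginal channels is within $2\kappa^2/M$, in diamond norm, of a measure-and-prepare channel. The cited theorem is applied after randomly permuting the outputs.

**(F5) Carathéodory's theorem.** A separable state on $AB$ is a mixture of at most $(\dim A\dim B)^2$ product states. Applied to the Choi state, this gives the same bound on the number of outcomes needed by a measure-and-prepare channel from $A$ to $B$.

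## S2. Partially applied reversible circuits

We use the assumptions and notation of Sec. IV. The next two lemmas are quantitative forms of the localization arguments in Refs. [4,6].

**Lemma S1 (Undoing gates).** *Let $S\subseteq S'$ be closed. Applying the reversal gates of $S'\setminus S$, latest first, maps $\rho_{S'}$ to within $2\epsilon$ of $\rho_S$.*

*Proof.* First let $S'$ be the whole circuit. Let $\theta_t$ be the state obtained by applying the first $t$ layers in full, and only the gates of $S$ afterwards.

A gate of layer $t$ outside $S$ is disjoint from all gates of $S$ in layers $\ge t$, so its reversal commutes with them. Undoing all such gates of layer $t$ therefore maps $\theta_t$ to $\theta_{t-1}$, up to the sum of their reversal errors. Summing over $t$, undoing the complement of $S$ maps $\mathcal N(Q)$ to within $\epsilon$ of $\theta_0=\rho_S$.

For general $S'$, undoing the complement of $S$ is the same channel as undoing the complement of $S'$ and then undoing $S'\setminus S$. Apply the first case to both $S$ and $S'$. ∎

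**Lemma S2 (Markov property).** *For every closed $S$ and region $A$, the quantity $I(A:\Lambda\setminus A^{+s}\,|\,A^{+s}\setminus A)$ is small in $\rho_S$.*

*Proof.* Let $Y=A^{+(r+w)}$, and define the closed sets
$$
S_0=S\setminus{\rm Fut}(Y),\qquad S_1=S_0\cup(S\cap{\rm Past}(A)).
$$
Starting from ${\rm Tr}_A\rho_S$, perform four operations, all inside $Y^{+r}=A^{+s}$.

1. Undo $S\setminus S_1$. These gates do not touch $A$, so the result is within $2\epsilon$ of ${\rm Tr}_A\rho_{S_1}$.
2. Trace out $A^{+r}$. The gates of $S_1\setminus S_0$ lie in this region, so ${\rm Tr}_{A^{+r}}\rho_{S_1}={\rm Tr}_{A^{+r}}\rho_{S_0}$.
3. Resample $A^{+r}$ from $Y\setminus A^{+r}$ according to $Q$. No gate of $S_0$ touches $Y$, so this restores $\rho_{S_0}$ with additional error at most $\epsilon$.
4. Apply $S\setminus S_0$.

This is a channel from $B=A^{+s}\setminus A$ to $AB$ that recovers $\rho_S$ within $3\epsilon$. Let $C=\Lambda\setminus A^{+s}$. Data processing and (F3) give $I(AB:C)\le I(B:C)+\text{small}$, which is the claim. ∎

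## S3. The phase function

The function below is a gauged version of the entangler $\zeta\cup d\zeta$ of the three-dimensional cluster state [22]. Its correction terms are modeled on Steenrod's cup-1 product [23]. The form of $\lambda_a$ was suggested by the degree-three classes that describe symmetry actions on anyons [24,25]. The proof uses only the Leibniz rule.

**Lemma S3.** *There is a function $f_a(\zeta)$ satisfying Eq. (5) that is a sum over tetrahedra, with each term depending only on $a$ and $\zeta$ on that tetrahedron.*

*Proof.* On $E$, define the bilinear forms $\beta(e,e')=e_+^Te'_-$ and $\Omega=\beta+\beta^T$. Regard $g\in G_0$ also as the symmetric form $g(e,e')=e_+^Tge'_+$. Then
$$
\beta(g\cdot e,g\cdot e')=(\beta+g)(e,e'),\qquad g(e,e)=t(g)\chi_0(e). \tag{S1}
$$
The forms $\Omega$ and $g$ are $G_0$-invariant.

*Local frames.* On a simplex where $a$ is flat, choose $\gamma_v\in G$ with $a_{uv}=\gamma_u+\gamma_v$. Replace $\alpha_v$ by $\gamma_v\cdot\alpha_v$ and $\zeta_{uv}$ by $\gamma_v\cdot\zeta_{uv}$, keeping the same letters. In this frame, $d_a$ is the ordinary coboundary $d$.

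Put $\beta^i_v=\beta+\gamma^i_v$, so that $d\beta^i=a^i$. Any other frame differs by adding a constant to $\gamma$. By Eq. (S1), the values of the forms $\beta^i_v$, $a^i_{uv}$ and $\Omega$ on the transformed vectors do not depend on the frame. The same holds for their tensor products.

We use the cup product $(\mu\cup\nu)_{0\dots j+k}=\mu_{0\dots j}\otimes\nu_{j\dots j+k}$. When the first factor takes values in bilinear forms on $V$ and the second in $V\otimes V$, we evaluate the form on the tensor. Let $\mathsf T$ transpose a form, or swap the factors of $V\otimes V$. Then $\phi\cup\mathsf T\mu=\mathsf T\phi\cup\mu$.

*Forms.* Define cochains of degrees $0,1,2,3$, with values in bilinear forms on $V$:
$$
\phi^0=\Omega\otimes\Omega\otimes\beta^3,\quad
\phi^1=\Omega\otimes(\beta^2\cup a^3),\quad
\phi^2=\beta^1\cup a^2\cup a^3,\quad
\phi^3=a^1\cup a^2\cup a^3 .
$$
Since $(1+\mathsf T)\beta^i_v=\Omega$ and $da^i=0$,
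$$
d\phi^0=(1+\mathsf T)\phi^1,\qquad d\phi^1=(1+\mathsf T)\phi^2,\qquad d\phi^2=\phi^3. \tag{S2}
$$

*The function.* Define
$$
\nu^1_{01}=\zeta_{01}\otimes\zeta_{01},\qquad
\nu^2_{012}=\zeta_{01}\otimes\zeta_{12}+\zeta_{02}\otimes(d\zeta)_{012},\qquad
\nu^3=d\zeta\cup\zeta,
$$
and set
$$
f_a(\zeta)=\sum_{\text{tetrahedra}}\big(\phi^0\cup\nu^3+\phi^1\cup\nu^2+\phi^2\cup\nu^1\big).
$$
A tetrahedron on which $a$ is not flat contributes zero.

*Its variation.* Let $\Delta$ denote the change under $\zeta\mapsto\zeta+d\alpha$. Put
$$
\mu^0=\alpha\otimes\alpha,\qquad
\mu^1=\alpha\cup\zeta+\zeta\cup\alpha+\alpha\cup d\alpha,\qquad
\mu^2=d\zeta\cup\alpha .
$$
We claim that
$$
\Delta\nu^3=d\mu^2,\qquad
\Delta\nu^2=d\mu^1+(1+\mathsf T)\mu^2,\qquad
\Delta\nu^1=d\mu^0+(1+\mathsf T)\mu^1. \tag{S3}
$$

In the first identity, both sides equal $d\zeta\cup d\alpha$.

For the second, both $\Delta\nu^2$ and $d\mu^1$ contain $d\alpha\cup\zeta+\zeta\cup d\alpha+d\alpha\cup d\alpha$. On a triangle $012$, their remaining terms are $(\alpha_0+\alpha_2)\otimes d\zeta$ and $\alpha_0\otimes d\zeta+d\zeta\otimes\alpha_2$, respectively. These add to $(1+\mathsf T)\mu^2$.

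For the third, put $z=\alpha_0+\alpha_1$ on an edge $01$. Then
$$
(1+\mathsf T)\mu^1=z\otimes\zeta+\zeta\otimes z+\alpha_0\otimes\alpha_1+\alpha_1\otimes\alpha_0 .
$$
Adding $d\mu^0=\alpha_0\otimes\alpha_0+\alpha_1\otimes\alpha_1$ gives $z\otimes\zeta+\zeta\otimes z+z\otimes z=\Delta\nu^1$.

Combining Eqs. (S2) and (S3) with the Leibniz rule,
$$
\Delta\big(\phi^0\cup\nu^3+\phi^1\cup\nu^2+\phi^2\cup\nu^1\big)
=d\big(\phi^0\cup\mu^2+\phi^1\cup\mu^1+\phi^2\cup\mu^0\big)+\phi^3\cup\mu^0 .
$$
The scalar 2-cochain in parentheses on the right is independent of the frame, so it is globally defined. Its coboundary sums to zero, because every triangle lies in two tetrahedra.

Finally, $\phi^3_{0123}$ is a symmetric form, so $v\mapsto\phi^3_{0123}(v,v)$ is linear. Evaluating it on product vectors with Eq. (S1) gives
$$
(\phi^3\cup\mu^0)_{0123}=t(a^1_{01})\,t(a^2_{12})\,t(a^3_{23})\,\chi(\alpha_3).
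$$
Since $\chi$ is $G$-invariant, the sum of these terms over all tetrahedra is $\lambda_a(\alpha)$. This proves Eq. (5). ∎
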